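# A Quadratic Information Barrier for Convex Regularizers in Uniform Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights computed from the null space of a measurement matrix have been proposed as a way to enlarge the range of sparsity in which ℓ₁ minimization recovers every signal. We determine the limits of this idea, and of convex regularization more generally, for an $m\times n$ Gaussian matrix with $m/n$ bounded away from $0$ and $1$. For every $\varepsilon>0$ there is $c>0$ with the following property for large $n$. Suppose a convex regularizer is chosen, independently of the signal, by a fixed rule that uses at most $cn^2$ linear functionals of the matrix and $cn^2$ arbitrary further bits about it. Then, with probability at least $1-e^{-cn}$, the largest sparsity at which it recovers all signals exceeds that of the plain ℓ₁ norm by at most $\varepsilon n$. In particular, no fixed convex regularizer improves the uniform recovery threshold in this regime, and neither do the best matrix-dependent weights. The order $n^2$ of the budget is sharp, because a norm built from all $mn$ entries more than doubles the recoverable sparsity.

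**Keywords:** Compressed sensing, weighted ℓ₁ minimization, null space property, convex regularization, disorder chaos.

## 1 Introduction

The standard decoder of compressed sensing is ℓ₁ minimization [4]. Its objective ignores the measurement matrix, although the decoder knows that matrix completely. One may therefore expect a regularizer fitted to the matrix to do better. Zhou, Xiu, Wang, Kong and Qi [24] pursued this idea with weights obtained from the null space, and they asked for further schemes of the same kind. We show that, for Gaussian matrices of proportional dimensions, no such scheme improves uniform recovery to leading order. The obstruction applies to every convex regularizer that uses a subquadratic amount of information about the matrix.

**(a) ℓ₁ minimization and uniform recovery.** Given $\Phi\in\mathbb R^{m\times n}$, an observation $b=\Phi x$ and a convex function $R:\mathbb R^n\to\mathbb R$, consider

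$$\min\ R(z),\qquad\text{s.t.}\qquad \Phi z=b. \tag{1}$$

Let $k(\Phi,R)$ be the largest $k$ such that every $k$-sparse $x$ is the unique solution of (1), with value $-1$ if there is no such $k$. We write $k_1(\Phi):=k(\Phi,\|\cdot\|_1)$. In this paper a random $\Phi$ has independent $N(0,1)$ entries, and

$$\alpha n\le m\le(1-\alpha)n \tag{2}$$

for a fixed $\alpha>0$. In this regime $k_1(\Phi)$ is proportional to $n$, and the proportion is called the strong, or uniform, threshold. Lower bounds for it were obtained by Donoho [9], Donoho and Tanner [10] and Stojnic [21]. It is far below the limit $m/2$ imposed by identifiability: with high probability, $k_1(\Phi)\le0.24m$ (see Example 2.3).

**(b) Weighted ℓ₁ minimization and other convex regularizers.** For $\mathrm w\ge0$, let $\|z\|_{1,\mathrm w}:=\sum_i\mathrm w_i|z_i|$. Weights are known to help when they carry information about the signal. That information may come from a support estimate [12] or from an earlier iterate [5, 16]. Weights computed from the matrix can also help when its columns are strongly correlated [15].

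The weights of [24] depend only on the null space of $\Phi$. They equal a number $\omega\le1$ on an index set selected by an optimization over that space, and they equal $1$ elsewhere. In terms of the restricted isometry constant $\delta_{tk}$, the resulting sufficient condition is

$$\delta_{tk}<\sqrt{\frac{t-1}{t-1+\omega^2}} .$$

For $\omega<1$ this is weaker than the condition of Cai and Zhang [3], which is sharp for unweighted ℓ₁ minimization when $t\ge4/3$. It does not tell us whether the true threshold can be raised.

A related question is whether the ℓ₁ norm is the best convex regularizer at all. Traonmilin, Gribonval and Vaiter [23] proved that it is optimal for criteria based on restricted isometry constants, among regularizers that do not depend on the matrix. Celentano and Montanari [6] established limits of convex penalties for Gaussian designs and signals drawn from a prior. Neither work compares the true uniform thresholds.

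**(c) A new optimality theorem.** A *rule with budget $N$* consists of a linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^N$ and convex functions $R_{y,j}:\mathbb R^n\to\mathbb R$, indexed by $y\in\mathbb R^N$ and $1\le j\le2^N$. We require $R_{y,j}(z)$ to be Borel in $(y,z)$. The rule is fixed before $\Phi$ is drawn. The decoder may then use $R_{\mathcal L\Phi,j}$ with the best index $j$ for that matrix, however expensive $j$ is to find. No symmetry, separability, homogeneity or Lipschitz bound is assumed.

Our main result (Theorem 4.4) states that, under (2), every rule with budget $N\le cn^2$ satisfies

$$\max_j\,k(\Phi,R_{\mathcal L\Phi,j})\le k_1(\Phi)+\varepsilon n \tag{3}$$

with probability at least $1-e^{-cn}$. Here $c=c(\alpha,\varepsilon)>0$ and $n$ is large. To our knowledge this is new even for $N=0$. Under the same assumptions it implies (Corollary 5.1)

$$\max_{\mathrm w\ge0}\,k(\Phi,\|\cdot\|_{1,\mathrm w})\le k_1(\Phi)+\varepsilon n. \tag{4}$$

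In contrast, a rule with budget $mn$ attains $\lfloor m/2\rfloor$ (Proposition 5.3).

The proof does not use the value of the ℓ₁ threshold. Slightly above that threshold, we find approximate null vectors that defeat ℓ₁ minimization and point in so many directions that no small-dimensional subspace captures them. A regularizer with little information about $\Phi$ cannot avoid all of them.

The probabilistic part borrows from spin glass theory. The scheme of Lemmas 3.2 and 3.3 is Chatterjee's proof of disorder chaos for the Sherrington–Kirkpatrick model [7], which builds on an argument of Latała (see [22]). Exponentially many nearly orthogonal near-optima were found for mixed even $p$-spin models in [8]. Huang and Sellke [13] used orthogonal structure to obtain tails of order $e^{-cn^2}$ for spherical models. We adapt these ideas to null spaces by an interpolation over rows, and we combine them with a structure result for arbitrary convex regularizers (Lemma 4.2).

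Section 2 formulates a null space property for convex regularizers and collects tools. Section 3 studies approximate null vectors. Section 4 proves (3). Section 5 treats weights, tail probabilities and sharpness, and Section 6 concludes.

## 2 Null Space Property for Convex Regularizers

Throughout, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$ are fixed, (2) holds except in Example 2.3, and $n$ is sufficiently large in terms of the fixed parameters. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal N(\Phi)$ for the null space. The vectors supported on $E$ form the space $\mathbb R^E$, and $h_E$ is the projection of $h$ onto it. Put

$$M_k(h):=\max_{|S|\le k}\big(\|h_S\|_1-\|h_{S^c}\|_1\big).$$

This function is $1$-Lipschitz for the ℓ₁ norm. The weighted null space property (see [24]) says that $k(\Phi,\|\cdot\|_{1,\mathrm w})\ge k$ if and only if $M_k((\mathrm w_ih_i)_i)<0$ for all nonzero $h\in\mathcal N(\Phi)$. For general regularizers we use a nonstrict version.

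**Definition 2.1** A seminorm $p$ is *$k$-admissible* for $\Phi$ if $p(x)\le p(x+h)$ for all $k$-sparse $x$ and all $h\in\mathcal N(\Phi)$.

**Lemma 2.2** *For each convex $R$ there is a seminorm $p$, depending only on $R$, such that the following hold whenever $k(\Phi,R)\ge k\ge0$.*

*(i) $p$ is $k$-admissible for $\Phi$ and is positive on $\mathcal N(\Phi)\setminus\{0\}$.*

*(ii) If $|E|\le k$, the seminorm $p_E(x):=\inf_{u\in\mathbb R^E}p(x+u)$ is $(k-|E|)$-admissible for $\Phi$.*

**Proof.** (i) Let $p$ be the gauge of $K:=\{x: R(x)+R(-x)\le2R(0)+1\}$, which is a symmetric convex neighborhood of $0$. For $k$-sparse $x$, $h\in\mathcal N(\Phi)$ and $\lambda>0$, recovery gives $R(\pm x/\lambda)\le R(\pm(x+h)/\lambda)$. So $x+h\in\lambda K$ implies $x\in\lambda K$. If $h\ne0$, then $R(\pm h)>R(0)$. By convexity $R(\lambda h)+R(-\lambda h)\to\infty$ as $\lambda\to\infty$, and hence $p(h)>0$.

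(ii) Apply (i) to $x+u$ and take the infimum over $u\in\mathbb R^E$. □

Weights can be very effective when the null space is small, so some restriction like (2) is necessary.

**Example 2.3** Let $n=m+1$. The null space is spanned by a vector $h$ with the direction of a standard Gaussian vector. By the law of large numbers, $k_1(\Phi)/n$ tends in probability to

$$\mathbb P\big(|N(0,1)|>\sqrt{2\ln2}\big)=0.239\ldots,$$

the constant found in [11]. The weights $\mathrm w_i=1/|h_i|$ raise the order to $\lfloor m/2\rfloor$. For any $n>m$, restriction to $m+1$ columns shows that $k_1(\Phi)\le0.24m$ with probability tending to one as $m\to\infty$.

We use three published results. Let $\mathbb G$ denote the group of signed permutation matrices.

**Lemma 2.4** *(i) (Gaussian concentration [17].) If two Borel sets of matrices both have probability at least $e^{-u}$, where $u>0$, then they contain points at Frobenius distance less than $3\sqrt u$.*

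*(ii) (Column selection; the dual set spectral sparsification lemma of [2], with the standard basis as second set.) If $X\in\mathbb R^{d\times n}$ has orthonormal rows and $d<s\le n$, then some submatrix $X_E$ of at most $s$ columns satisfies*

$$X_EX_E^\top\succeq\Big(\frac{1-\sqrt{d/s}}{1+\sqrt{n/s}}\Big)^2I .$$

*(iii) (Ky Fan dominance [1].) Let $p$ be a $\mathbb G$-invariant seminorm. If, for every $j$, the sum of the $j$ largest $|z_i|$ is at most the sum of the $j$ largest $|x_i|$, then $p(z)\le p(x)$.*

The next lemma is a form of Kashin's theorem [14].

**Lemma 2.5** *There are $A\ge1$ and $a>0$, depending only on $\alpha$, such that with probability at least $1-e^{-an}$:*

*(R1) $\|\Phi\|\le3\sqrt n$;*

*(R2) every $y\in\mathbb R^m$ equals $\Phi v$ for some $v$ with $\|v\|_\infty\le A\|y\|/n$;*

*(R3) $\|h\|\le A\|h\|_1/\sqrt n$ for all $h\in\mathcal N(\Phi)$.*

**Proof.** Property (R1) fails with probability at most $e^{-n/2}$. For a unit vector $u$ and $0<t\le1$, the volume of the ℓ₁ ball gives $\mathbb P(\|\Phi^\top u\|_1\le tn)\le(3t)^n$. The unit sphere of $\mathbb R^m$ has a $t/6$-net of size at most $(13/t)^{(1-\alpha)n}$.

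For small $t=t(\alpha)$, a union bound and (R1) show that $\|\Phi^\top u\|_1\ge tn\|u\|/2$ for all $u$, except with exponentially small probability. Since $\|\Phi^\top u\|_1$ is the support function of $\Phi[-1,1]^n$, this gives (R2).

Finally, $\mathcal N(\Phi)$ is distributed as the row space of an $(n-m)\times n$ Gaussian matrix. The same two estimates for that matrix give (R3). We may take $A=6/t$. □

We call a matrix *regular* if it satisfies (R1)–(R3). Its singular values then lie in $[\sqrt n/A,\,3\sqrt n]$.

The information budget enters the proof only through the following notion.

**Definition 2.6** A set $\mathcal G\subseteq\mathbb R^{m\times n}$ is *$\eta$-dense* if, for every Borel set $\mathcal A$ with $\mathbb P(\mathcal A)\ge e^{-n}$, there are $\Phi\in\mathcal A$ and $\Phi^*\in\mathcal G$ with $\|\Phi-\Phi^*\|_F\le\eta n$.

**Lemma 2.7** *Fix $c>0$. Let $\mathcal G$ be a Borel set that is not $9\sqrt c$-dense, and let $\Pi$ be an orthogonal projection on $\mathbb R^{m\times n}$ of rank at most $cn^2$. Then, for every $Y$ with $\|Y\|_F\le2\sqrt c\,n$,*

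$$\mathbb P(Y+\Phi-\Pi\Phi\in\mathcal G)<e^{-cn^2}.$$

**Proof.** Suppose not, and let $\mathcal B$ be the intersection of this event with $\{\|\Pi\Phi\|_F\le2\sqrt c\,n\}$. By independence, $\mathbb P(\mathcal B)\ge\frac12e^{-cn^2}\ge e^{-2cn^2}$. Every point of $\mathcal B$ is within $4\sqrt c\,n$ of $\mathcal G$. By Lemma 2.4(i), every set of probability at least $e^{-n}$ contains a point within $5\sqrt c\,n$ of a point of $\mathcal B$. Hence $\mathcal G$ is $9\sqrt c$-dense, a contradiction. □

## 3 Persistence of Approximate Null Vectors

Suppose that an orbit of $\mathbb G$ has a fair chance of containing an approximate null vector. We show that no dense set of matrices of bounded norm can then avoid a prescribed large part of the orbit.

Fix $\zeta\in(0,1)$, and put $\theta:=\zeta/14$ and $\tau:=\theta^2/3$. Choose $\xi=\xi(\zeta)>0$ so small that

$$49\xi^2\le\tau\qquad\text{and}\qquad\sum_{j\le49\xi^2n}\binom nj2^{j/2}\le e^{\tau n/8}. \tag{5}$$

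Fix $B\ge2$, and let $\mathcal O\subseteq[-1,1]^n$ be an orbit of $\mathbb G$ such that

$$|\mathcal O|\le B^n,\qquad \mathbb P\Big(\min_{h\in\mathcal O}\|\Phi h\|\le\xi n\Big)\ge e^{-\xi^2n}. \tag{6}$$

All constants in this section depend only on $\zeta$ and $B$.

Write $\hat h:=h/\sqrt n$, so that $\|\hat h\|\le1$ on $\mathcal O$. The function $\varphi(y):=1-(1-y^2)_+^3$ is even and $C^2$. It equals $1$ for $|y|\ge1$, and

$$\min\{y^2,1\}\le\varphi(y)\le\min\{3y^2,1\}.$$

With $\beta:=(1+\ln B)/\xi^2$, define a probability measure on $\mathcal O$ by

$$\nu_\Phi(h)\propto e^{-\beta H(h)},\qquad H(h):=\sum_{i=1}^m\varphi\big((\Phi\hat h)_i\big).$$

Two Gaussian matrices $\Phi,\Phi'$ are *$r$-coupled* if, independently for each $i$, their $i$th rows are equal with probability $r$ and independent otherwise. Put $r_1:=1-\tau/4$ and, for an $r_1$-coupled pair, define

$$\mu_\Phi:=\mathbb E[\nu_{\Phi'}\mid\Phi].$$

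By symmetry, $\mathbb E\nu_\Phi=\mathbb E\mu_\Phi$ is the uniform measure on $\mathcal O$. We first check that $\mu_\Phi$ is concentrated on approximate null vectors.

**Lemma 3.1** *There is $c_1>0$ such that $\mathbb E\,\mu_\Phi\{h:\|\Phi h\|>\theta n\}\le e^{-c_1n}$.*

**Proof.** The minimum in (6) is a $\sqrt n$-Lipschitz function of $\Phi$. By Lemma 2.4(i), it is at most $4\xi n$ with probability at least $1-e^{-\xi^2n}$. In that case $\min H\le48\xi^2n$, and so

$$\nu_\Phi\{H>49\xi^2n\}\le B^ne^{-\beta\xi^2n}=e^{-n}.$$

Let $I(h):=\{i:|(\Phi\hat h)_i|\ge1\}$. If $H(h)\le49\xi^2n$, then $|I(h)|\le49\xi^2n$, and the other rows contribute at most $\tau n$ to $\|\Phi\hat h\|^2$.

Fix a set $I$, and let $\nu^I$ be the measure defined without the rows in $I$. If $I(h)=I$, those rows multiply the weight of $h$ by the smallest possible factor, $e^{-\beta|I|}$. Thus $\nu_\Phi(h)\le\nu^I(h)$. Since $\nu^I$ is independent of those rows,

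$$\mathbb E\,\nu_\Phi\big\{I(h)=I,\ \|(\Phi\hat h)_I\|^2>\tau n\big\}\le\mathbb P(\chi^2_{|I|}>\tau n)\le2^{|I|/2}e^{-\tau n/4}.$$

Summing over $|I|\le49\xi^2n$ with (5), we find that $\mathbb E\,\nu_\Phi\{\|\Phi\hat h\|^2>2\tau n\}$ is exponentially small.

Now let $\Phi,\Phi'$ be $r_1$-coupled and draw $h$ from $\nu_{\Phi'}$. The shared rows contribute at most $\|\Phi'\hat h\|^2$ to $\|\Phi\hat h\|^2$. The other rows of $\Phi$ are independent of $h$. Their contribution $Z$ satisfies

$$\mathbb Ee^{Z/4}\le\big(1+(\sqrt2-1)\tau/4\big)^m\le e^{\tau n/8},$$

so $\mathbb P(Z>\tau n)\le e^{-\tau n/8}$. Since $3\tau=\theta^2$, the lemma follows. □

For a coupled pair, draw $h\sim\nu_\Phi$ and $h'\sim\nu_{\Phi'}$ conditionally independently, and put $Q:=\langle\hat h,\hat h'\rangle$. We write $\mathbb E_r$ for expectation under the $r$-coupling. The overlap $Q$ is small when few rows are shared.

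**Lemma 3.2** *There is a constant $r_0\in(0,r_1^2]$ such that $\mathbb E_{r_0}e^{nQ^2/8}\le\sqrt2$.*

**Proof.** Let $\mathbb E^{(j)}$ refer to a pair whose first $j$ rows are $r$-coupled and whose other rows are independent. We claim that there is a constant $C_\beta$ such that

$$\mathbb E^{(j)}e^{\lambda Q^2}\le\mathbb E^{(j-1)}e^{(\lambda+C_\beta r)Q^2}\qquad(\lambda\ge0). \tag{7}$$

Condition on all rows except the $j$th ones, and let $\nu,\nu'$ be the two measures defined without them. Put $f:=e^{-\beta\varphi}$. Inserting a row $u\in\mathbb R^n$ multiplies $\nu(h)$ by

$$\rho_h(u):=\frac{f(\langle u,\hat h\rangle)}{\int f(\langle u,\hat g\rangle)\,d\nu(g)}.$$

This is an even function of $u$ with values in $[e^{-\beta},e^\beta]$. Differentiate it twice in a direction $v$. Since $f,f',f''$ and $1/f$ are bounded, the Cauchy–Schwarz inequality bounds the absolute value of the result by a constant times $\langle v,\hat h\rangle^2+\int\langle v,\hat g\rangle^2d\nu(g)$. Thus, for some $K=K(\beta)$,

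$$-K\Sigma_h\preceq\nabla^2\rho_h\preceq K\Sigma_h,\qquad \Sigma_h:=\hat h\hat h^\top+\int\hat g\hat g^\top d\nu(g). \tag{8}$$

Define $\rho'_{h'}$ and $\Sigma'_{h'}$ in the same way from $\nu'$.

Let $\psi(t):=\mathbb E\,\rho_h(u)\rho'_{h'}(u_t)$, where $u,u_t$ are jointly Gaussian standard vectors with cross-covariance $tI$. Gaussian integration by parts gives

$$\psi'(t)=\mathbb E\langle\nabla\rho_h(u),\nabla\rho'_{h'}(u_t)\rangle,\qquad
\psi''(t)=\mathbb E\operatorname{tr}\big(\nabla^2\rho_h(u)\nabla^2\rho'_{h'}(u_t)\big).$$

The gradients are odd, so $\psi'(0)=0$. If $-S\preceq X\preceq S$ and $-S'\preceq X'\preceq S'$, then

$$2\operatorname{tr}(SS'-XX')=\operatorname{tr}\big((S-X)(S'+X')\big)+\operatorname{tr}\big((S+X)(S'-X')\big)\ge0 .$$

Together with (8), this yields $\psi(1)-\psi(0)\le\frac12K^2\operatorname{tr}(\Sigma_h\Sigma'_{h'})$.

Coupling the $j$th rows therefore increases the conditional expectation of $e^{\lambda Q^2}$ by at most

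$$\frac{rK^2}2\int e^{\lambda\langle\hat h,\hat h'\rangle^2}\Big(\langle\hat h,\hat h'\rangle^2+\langle\hat h,\hat g'\rangle^2+\langle\hat g,\hat h'\rangle^2+\langle\hat g,\hat g'\rangle^2\Big),$$

where $h,g\sim\nu$ and $h',g'\sim\nu'$ are independent. The four squared overlaps have the same law. For identically distributed bounded variables $U,V\ge0$, Hölder's inequality gives $\mathbb E(U^lV)\le\mathbb E(U^{l+1})$ for all $l\ge0$, and hence $\mathbb E(Ve^{\lambda U})\le\mathbb E(Ue^{\lambda U})$. So the increase is at most

$$2rK^2\iint Q^2e^{\lambda Q^2}\,d\nu\,d\nu'.$$

As $\psi(0)\ge e^{-2\beta}$, the last integral is at most $e^{2\beta}$ times the conditional expectation of $Q^2e^{\lambda Q^2}$ under $\mathbb E^{(j-1)}$. The inequality $1+y\le e^y$ now proves (7), with $C_\beta=2K^2e^{2\beta}$.

Under $\mathbb E^{(0)}$, the vectors $h,h'$ are independent and uniform on $\mathcal O$. Given their absolute values, $nQ$ is a sum of $n$ independent signs with coefficients in $[0,1]$. Hence $\mathbb E^{(0)}e^{nQ^2/4}\le\sqrt2$. Apply (7) $m$ times with $r=r_0:=\min\{r_1^2,1/(8C_\beta)\}$. □

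We next extend the estimate to pairs that share most of their rows. Here $P_V$ denotes the orthogonal projection onto a subspace $V$.

**Lemma 3.3** *There are $c_2>0$ and a nonnegative random variable $W(\Phi)$ such that, with $q:=\lfloor c_2n\rfloor$, we have $\mathbb EW\le e^{-q/2}$ and*

$$\mu_\Phi\{h:\|P_V\hat h\|>2\theta\}\le W(\Phi)\qquad\text{for all }V\text{ with }\dim V\le q/4 .$$

**Proof.** Let $F(\Phi):=\int\hat h^{\otimes2q}\,d\nu_\Phi(h)$, a tensor of Euclidean norm at most $1$. Let $F=\sum_IF_I$ be its orthogonal Efron–Stein decomposition with respect to the rows [20, Chapter 8]. For an $r$-coupled pair, $\mathbb E[F(\Phi')\mid\Phi]=\sum_Ir^{|I|}F_I(\Phi)$. Consequently

$$\Psi(r):=\mathbb E_rQ^{2q}=\sum_Ir^{|I|}\,\mathbb E\|F_I\|^2,\qquad\Psi(1)\le1 .$$

Lemma 3.2 and the inequality $y^q\le(8q/(en))^qe^{ny/8}$ for $y\ge0$ give $\Psi(r_0)\le(8q/n)^q$.

Define $\kappa\in(0,1]$ by $r_0^\kappa=r_1^2$, and put $\bar F(\Phi):=\int\hat h^{\otimes2q}d\mu_\Phi(h)$. By Hölder's inequality,

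$$\mathbb E\|\bar F\|^2=\Psi(r_1^2)\le\Psi(r_0)^\kappa\,\Psi(1)^{1-\kappa}\le(8c_2)^{\kappa q}.$$

For every unit vector $v$ we have $\int\langle v,\hat h\rangle^{2q}d\mu_\Phi\le\|\bar F\|$. The unit sphere of $V$ has a $1/2$-net with at most $5^{q/4}$ points. Markov's inequality on this net shows that

$$W:=5^{q/4}\theta^{-2q}\|\bar F\|$$

is a valid bound for all $V$. Choose $c_2$ with $(8c_2)^{\kappa/2}\le\theta^2/e$. Then $\mathbb EW\le5^{q/4}e^{-q}\le e^{-q/2}$. □

**Theorem 3.4** *There is $\eta=\eta(\zeta,B)>0$ such that the following holds for large $n$. Let $\mathcal O\subseteq[-1,1]^n$ be an orbit satisfying (6), and let $D\subseteq\mathcal O$ have $|D|\ge|\mathcal O|/n$. Let $\mathcal G$ be an $\eta$-dense set of matrices of operator norm at most $3\sqrt n$. Then $\|\Phi^*h\|\le\zeta n$ for some $\Phi^*\in\mathcal G$ and some $h\in D$.*

**Proof.** Let $\mathcal A$ be the set of $\Phi$ with $\|\Phi\|\le3\sqrt n$ and

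$$\mu_\Phi(D)>W(\Phi)+\mu_\Phi\{h:\|\Phi h\|>\theta n\}. \tag{9}$$

Since $\mathbb E\mu_\Phi(D)\ge1/n$ and $\mu_\Phi(D)\le1$, Lemmas 3.1 and 3.3 give

$$\mathbb P(\mathcal A)\ge1/n-e^{-n/2}-e^{-q/2}-e^{-c_1n}\ge e^{-n}.$$

So there are $\Phi\in\mathcal A$ and $\Phi^*\in\mathcal G$ whose difference $\Delta$ satisfies $\|\Delta\|_F\le\eta n$ and $\|\Delta\|\le6\sqrt n$.

Let $V$ be spanned by the right singular vectors of $\Delta$ with singular value above $\theta\sqrt n$. With $\eta^2:=c_2\theta^2/8$, we have $\dim V\le\eta^2n/\theta^2\le q/4$. By (9), some $h\in D$ satisfies both $\|\Phi h\|\le\theta n$ and $\|P_Vh\|\le2\theta\sqrt n$. Then

$$\|\Phi^*h\|\le\|\Phi h\|+\|\Delta P_Vh\|+\|\Delta P_{V^\perp}h\|\le(1+12+1)\theta n=\zeta n.\qquad\square$$

## 4 Optimality of ℓ₁ Minimization

Theorem 3.4 concerns bounded vectors and produces only approximate null vectors. To apply it, we need a bounded witness to the failure of ℓ₁ minimization. We also need a regularizer that is insensitive to small errors. The first subsection supplies both, and the second proves the main result. We put $s:=\lfloor\varepsilon n/3\rfloor$. All constants now depend only on $\alpha$ and $\varepsilon$.

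### 4.1 Two Reductions

**Lemma 4.1** *There are $c_0,\gamma\in(0,1)$ with the following property. Suppose that an integer $k_0\le n-s$ satisfies*

$$\mathbb P\big(k_1(\Phi)<k_0\big)\ge e^{-c_0n}. \tag{10}$$

*Then, with probability at least $1/2$, there is $h\in\mathcal N(\Phi)\cap[-1,1]^n$ with $M_{k_0+s}(h)\ge2\gamma n$.*

**Proof.** Write $M:=M_{k_0+s}$ and $\lambda:=\varepsilon/(60A^2)$. Choose a const $t>0$ so small that $\ell:=\lceil tn\rceil$ satisfies

$$\ell<m,\qquad \ell\le\lambda^2n,\qquad \binom n\ell\le e^{\lambda^2n/2}.$$

Let $c_0:=\min\{\lambda^2/4,\,a/2\}$.

With probability at least $\frac12e^{-c_0n}$, the matrix is regular and has a null vector $h$ with $\|h\|_1=n$ and $M_{k_0}(h)\ge0$. The $k_0$ largest entries of $|h|$ have sum at least $n/2$. The next $s$ entries carry at least a fraction $s/n$ of the remainder. Therefore $M(h)\ge s\ge\varepsilon n/4$.

Let $E$ index the $\ell$ largest entries of $|h|$. By (R3), $\|h\|\le A\sqrt n$ and $\|h_E\|_1\le A\lambda n$. Thus $h_{E^c}$ belongs to the compact set

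$$U:=\{u:\ \|u\|_\infty\le1/t,\ \ \|u\|\le A\sqrt n,\ \ M(u)\ge(\varepsilon/4-A\lambda)n\}.$$

Moreover, $\Phi h_{E^c}$ lies in the span of the columns indexed by $E$.

For a fixed $E$, projecting the other columns onto the orthogonal complement of this span produces a standard Gaussian matrix with $m-\ell$ rows. A union bound over $E$ therefore shows that the first $m-\ell$ rows of $\Phi$ annihilate some $u\in U$ with probability at least $\frac12e^{-c_0n}\binom n\ell^{-1}$. Given those rows, the last $\ell$ rows map $u$ to a vector of squared norm at most $2\ell A^2n$, with probability at least $1/2$. Hence

$$\mathbb P\Big(\min_{u\in U}\|\Phi u\|\le2A\lambda n\Big)\ge e^{-\lambda^2n}.$$

This minimum is $A\sqrt n$-Lipschitz in $\Phi$. By Lemma 2.4(i), it is at most $5A\lambda n$ with probability at least $1-e^{-\lambda^2n}$. If $\Phi$ is also regular, (R2) turns a minimizer $u$ into a null vector $u-v$ with $\|v\|_\infty\le5A^2\lambda$. Then

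$$M(u-v)\ge(\varepsilon/4-6A^2\lambda)n\ge\varepsilon n/8,\qquad\|u-v\|_\infty\le1+1/t .$$

Dividing by $1+1/t$ completes the proof. □

Let $\sigma$ be uniformly distributed on $\{-1,1\}^n$. The next lemma replaces any regularizer that succeeds on a dense set by one whose Lipschitz constant is comparable to that of the ℓ₁ norm.

**Lemma 4.2** *There are $C\ge1$ and $\eta_1>0$ with the following property. Let $k\ge s$, let $\mathcal G$ be an $\eta_1$-dense set of regular matrices, and let $R$ be convex with $k(\Phi,R)\ge k+2s$ for all $\Phi\in\mathcal G$. Then there is a seminorm $p^*$ that is $k$-admissible for all $\Phi\in\mathcal G$ and satisfies*

$$\mathbb E\,p^*(\sigma)=n,\qquad p^*(x)\le C\sqrt n\,\|x\|\quad(x\in\mathbb R^n). \tag{11}$$

**Proof.** Take $p$ from Lemma 2.2, and put

$$\Lambda(E):=\max_{\|x\|\le1}p_E(x),\qquad\Lambda:=\min_{|E|\le2s}\Lambda(E).$$

*Step 1: a bound on each null space.* Let $\Phi\in\mathcal G$, $h\in\mathcal N(\Phi)$, and let $u$ be $2s$-sparse. Admissibility gives $p(u)\le p(u+h)$, so $p(h)\le2p(u+h)$. Optimizing over $u$, we obtain

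$$p(h)\le2\Lambda\|h\|. \tag{12}$$

In particular $\Lambda>0$, by Lemma 2.2(i).

*Step 2: a bound on a subspace of small codimension.* Let $\mathcal P$ be the closed convex hull of the projections $P_{\mathcal N(\Phi)}$, $\Phi\in\mathcal G$. By (12), every $P\in\mathcal P$ satisfies $p(Px)\le2\Lambda\|x\|$ for all $x$.

Put $\bar\alpha:=1-m/n\ge\alpha$. Let $\bar P\in\mathcal P$ be nearest to $\bar\alpha I$ in Frobenius norm, and let $Y:=\bar P-\bar\alpha I$. Then $\|Y\|_F\le\sqrt n$ and

$$\langle Y,P-\bar\alpha I\rangle\ge\|Y\|_F^2\qquad(P\in\mathcal P). \tag{13}$$

For Gaussian $\Phi$, the variable $\langle Y,P_{\mathcal N(\Phi)}-\bar\alpha I\rangle$ has mean zero and is at least $-n$. It is therefore at most $1$ with probability at least $1/(n+1)$. By density, some regular $\Phi$ with this property is within $\eta_1n$ of some $\Phi^*\in\mathcal G$. Their null space projections $P,P^*$ have equal rank, and $\Phi P^*=(\Phi-\Phi^*)P^*$. So

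$$\|P-P^*\|_F=\sqrt2\,\|(I-P)P^*\|_F\le\frac{\sqrt2A}{\sqrt n}\|\Phi P^*\|_F\le\sqrt2A\eta_1\sqrt n .$$

Applying (13) to $P^*$ gives $\|Y\|_F^2\le1+\sqrt2A\eta_1n\le2A\eta_1n$.

The number $d$ of eigenvalues of $\bar P$ below $\alpha/2$ is thus at most $8A\eta_1n/\alpha^2$. We choose $\eta_1$ so that this is at most $s/4$. Let $V$ be the span of the remaining eigenvectors. Each $v\in V$ equals $\bar Px$ for some $x$ with $\|x\|\le2\|v\|/\alpha$. Hence

$$p(v)\le4\Lambda\|v\|/\alpha\qquad(v\in V).$$

*Step 3: a bound modulo few coordinates.* Apply Lemma 2.4(ii) to a matrix with orthonormal rows and kernel $V$, or take $E=\emptyset$ if $d=0$. We obtain a set $E$ with $|E|\le s$ and the following property. For every $x$ there is $u\in\mathbb R^E$ with $x+u\in V$ and $\|u\|\le4\sqrt{n/s}\,\|x\|$. Therefore

$$\Lambda(E)\le\frac{20}\alpha\sqrt{\frac ns}\ \Lambda. \tag{14}$$

*Step 4: a lower bound for the mean.* Put $\omega:=\mathbb E\,p_E(\sigma)$, and let $\mathcal Y$ be the compact set of all $y$ with $\langle y,\cdot\rangle\le p_E$. Select a random set $E'$ by independent indicators $\chi_i$ of mean $s/(4n)$. Symmetrization and the Rademacher contraction principle [18] give

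$$\mathbb E\sup_{y\in\mathcal Y}\Big(\frac s{4n}\|y\|_1-\|y_{E'}\|_1\Big)\le2\,\mathbb E\sup_{y\in\mathcal Y}\sum_i\sigma_i\chi_i|y_i|\le2\omega .$$

The first supremum is nonnegative. By Markov's inequality, there is a choice of $E'$ with $|E'|\le s$ for which it is at most $4\omega$.

Let $F:=E\cup E'$. Every linear functional dominated by $p_F$ lies in $\mathcal Y$ and vanishes on $\mathbb R^{E'}$. It therefore has ℓ₁ norm at most $16n\omega/s$. This means that

$$p_F(v)\le(16n\omega/s)\|v\|_\infty\qquad(v\in\mathbb R^n).$$

Fix $\Phi\in\mathcal G$. For an $s$-sparse $x$, (R1) and (R2) give $v$ with $\Phi v=\Phi x$ and $\|v\|_\infty\le3A\|x\|/\sqrt n$. Since $|F|\le2s$ and $k\ge s$, the seminorm $p_F$ is $s$-admissible, so $p_F(x)\le p_F(v)$. Splitting a general vector into $\lceil n/s\rceil$ disjoint $s$-sparse pieces, we conclude that

$$\Lambda\le\Lambda(F)\le\sqrt{\lceil n/s\rceil}\;\frac{48An}s\cdot\frac\omega{\sqrt n}. \tag{15}$$

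Thus $\omega>0$. As $n/s$ is bounded, (14) and (15) give $\Lambda(E)\le C\omega/\sqrt n$. The seminorm $p^*:=(n/\omega)p_E$ satisfies (11), and it is $k$-admissible by Lemma 2.2(ii). □

### 4.2 The Main Result

**Proposition 4.3** *There is $\eta_2>0$ with the following property. Let $k_0\le n-s$ satisfy (10), and let $\mathcal G$ be an $\eta_2$-dense set of matrices with singular values in $[\sqrt n/A,\,3\sqrt n]$. Then no seminorm satisfying (11) is $(k_0+s)$-admissible for all members of $\mathcal G$.*

**Proof.** Put $\zeta:=\gamma/(4AC)$ and take $\xi=\xi(\zeta)$ from (5). Let $J:=\lceil\max\{3/\xi,1/\gamma\}\rceil$ and $B:=2J+1$. Let $\eta_2:=\eta(\zeta,B)$ be given by Theorem 3.4, and write $M:=M_{k_0+s}$.

Round the vector of Lemma 4.1 to multiples of $1/J$. With probability at least $1/3$, this produces a grid point $h\in[-1,1]^n$ with $M(h)\ge\gamma n$ and $\|\Phi h\|\le3n/J\le\xi n$. The grid has $B^n$ points and at most $(n+1)^{J+1}$ orbits. Hence some orbit $\mathcal O$, on which $M\ge\gamma n$, satisfies (6).

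Fix $h\in\mathcal O$, let $S$ index the $k_0+s$ largest entries of $|h|$, and put

$$x:=-2h_S,\qquad z:=x+h,\qquad\lambda:=\|z\|_1/\|x\|_1 .$$

Since $|z_i|=|h_i|$ for all $i$, we have $\lambda\in[1/2,1)$ and $\|x\|_1-\|z\|_1=M(h)$. For $j\le|S|$, the sum of the $j$ largest $|z_i|$ is half the corresponding sum for $x$. For $j>|S|$, it is at most $\lambda\|x\|_1$. So Lemma 2.4(iii) applies to $z$ and $\lambda x$.

Let $p$ satisfy (11), and put $\bar p(v):=\mathbb E\,p(gv)$ for uniformly random $g\in\mathbb G$. This seminorm is $\mathbb G$-invariant and takes the value $n$ at $(1,\dots,1)$. Averaging the permutations of $|x|$ shows that $\bar p(x)\ge\|x\|_1$. Therefore

$$\mathbb E\big[p(gx)-p(gz)\big]=\bar p(x)-\bar p(z)\ge(1-\lambda)\bar p(x)\ge M(h)\ge\gamma n .$$

Also $p(gx)\le2Cn$ for every $g$. It follows that a fraction at least $\gamma/(4C)$ of all $g\in\mathbb G$ satisfy

$$p(gx)\ge p(gz)+\gamma n/2 . \tag{16}$$

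The corresponding vectors $gh$ form a set $D\subseteq\mathcal O$ with $|D|\ge|\mathcal O|/n$.

Theorem 3.4 gives $\Phi^*\in\mathcal G$ and an element $g$ satisfying (16) with $\|\Phi^*gh\|\le\zeta n$. By the lower bound on singular values, $gh-v\in\mathcal N(\Phi^*)$ for some $v$ with $\|v\|\le A\zeta\sqrt n$. Then

$$p\big(gx+(gh-v)\big)\le p(gz)+AC\zeta n=p(gz)+\gamma n/4<p(gx).$$

As $gx$ is $(k_0+s)$-sparse, $p$ is not $(k_0+s)$-admissible for $\Phi^*$. □

**Theorem 4.4** *For $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $\alpha n\le m\le(1-\alpha)n$, and let $\Phi\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. For every rule $(\mathcal L,R_{y,j})$ with budget $N\le cn^2$, with probability at least $1-e^{-cn}$,*

$$\max_{1\le j\le2^N}k(\Phi,R_{\mathcal L\Phi,j})\le k_1(\Phi)+\varepsilon n .$$

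**Proof.** Let $k_0$ be the least integer satisfying (10). Since $0\le k_1(\Phi)\le m/2$ almost surely, we have $1\le k_0\le m/2+1\le n-s$. By minimality,

$$\mathbb P\big(k_1(\Phi)\ge k_0-1\big)>1-e^{-c_0n}. \tag{17}$$

For a convex $R$, let $\mathcal G_R$ be the Borel set of regular matrices with $k(\Phi,R)\ge k_0+3s$. Put $\eta:=\min\{\eta_1,\eta_2\}$. If $\mathcal G_R$ were $\eta$-dense, Lemma 4.2 with $k=k_0+s$ would contradict Proposition 4.3. So no $\mathcal G_R$ is $\eta$-dense.

Let $c_3:=(\eta/9)^2$ and assume $N\le c_3n^2$. Let $\Pi$ be the orthogonal projection onto $(\ker\mathcal L)^\perp$. Except with probability $e^{-c_3n^2/2}$, we have $\|\Pi\Phi\|_F\le2\sqrt{c_3}\,n$. Condition on such a value of $\Pi\Phi$. This fixes the $2^N$ functions $R_{\mathcal L\Phi,j}$. By Lemma 2.7, the conditional probability that $\Phi\in\mathcal G_R$ for one of them is at most $2^Ne^{-c_3n^2}$.

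Combining this with Lemma 2.5 and (17), we obtain

$$\max_jk(\Phi,R_{\mathcal L\Phi,j})\le k_0+3s-1\le k_1(\Phi)+\varepsilon n$$

outside an event of probability at most

$$e^{-an}+e^{-c_0n}+e^{-c_3n^2/2}+(2/e)^{c_3n^2}.$$

Any sufficiently small $c\le c_3$ completes the proof. □

By (R3), $k_1(\Phi)\ge n/(4A^2)-1$ for regular matrices. The conclusion can therefore also be stated with the bound $(1+\varepsilon)k_1(\Phi)$, after changing $c$ and $n_0$.

## 5 Weights, Tails and Sharpness

### 5.1 Null-Space-Based Weights

Real weights form an infinite family. We show that $O(n\log n)$ bits are enough to describe them for the purpose of recovery.

**Corollary 5.1** *For Gaussian $\Phi$ satisfying (2) and large $n$, inequality (4) holds with probability at least $1-e^{-cn}$, where $c=c(\alpha,\varepsilon)>0$.*

**Proof.** The least singular value of an $m\times m$ matrix is at least $m^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix, it is therefore below $t$ with probability at most $m^{3/2}t$. So, except with exponentially small probability, (R1) holds and every $m\times m$ submatrix of $\Phi$ has least singular value at least $e^{-n}$. On this event,

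$$\|h\|_1\le e^{2n}\|h_{I^c}\|_1\qquad(h\in\mathcal N(\Phi),\ |I|=m). \tag{18}$$

Suppose that $\mathrm w$ has recovery order $k\ge1$, and normalize it so that $\max_i\mathrm w_i=1$. Let $I$ index its $m$ smallest entries, and take $i\notin I$ with $\mathrm w_i=1$. Apply the weighted null space property to the null vector supported on $I\cup\{i\}$ with $h_i=1$. By (18), this gives $1<e^{2n}\max_{j\in I}\mathrm w_j$. Thus all weights outside $I$ exceed $e^{-2n}$. Using (18) again,

$$\|h\|_{1,\mathrm w}\ge e^{-4n}\|h\|_1\qquad(h\in\mathcal N(\Phi)).$$

Round each weight up to the set $\{(1+n^{-2})^{-j}:0\le j\le6n^3\}$. The result $\mathrm w'$ satisfies $\mathrm w_i\le\mathrm w'_i\le(1+n^{-2})\mathrm w_i+e^{-5n}$. For a nonzero null vector $h$ and $|S|\le k-1$, we obtain

$$\|h_S\|_{1,\mathrm w'}\le\Big(\frac{k-1}{2k}+\frac1{n^2}+e^{-n}\Big)\|h\|_{1,\mathrm w}<\frac12\|h\|_{1,\mathrm w'}.$$

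So $\mathrm w'$ has order at least $k-1$. There are only $(6n^3+1)^n$ rounded weight vectors, and Theorem 4.4 applies to them with $\varepsilon/2$ in place of $\varepsilon$. □

### 5.2 The Upper Tail of the ℓ₁ Threshold

Gaussian concentration alone gives failure probabilities with exponent of order $n$. For an unusually good matrix the exponent is at least of order $n^2$.

**Corollary 5.2** *Let $\Phi$ be Gaussian and satisfy (2), and let $\bar k$ be an integer median of $k_1(\Phi)$. For large $n$ and some $c=c(\alpha,\varepsilon)>0$,*

$$\mathbb P\big(k_1(\Phi)\ge\bar k+\varepsilon n\big)\le e^{-cn^2}.$$

**Proof.** The integer $k_0:=\bar k+1\le n-s$ satisfies (10), and the ℓ₁ norm satisfies (11). Let $\mathcal G$ consist of the matrices with $k_1(\Phi)\ge k_0+s$ and singular values in $[\sqrt n/A,3\sqrt n]$. By Proposition 4.3, $\mathcal G$ is not $\eta_2$-dense. Lemma 2.7 with $\Pi=0$ and $Y=0$ gives $\mathbb P(\mathcal G)<e^{-(\eta_2/9)^2n^2}$. The null space of a Gaussian matrix is independent of its singular values, so $\mathbb P(k_1(\Phi)\ge k_0+s)\le2\,\mathbb P(\mathcal G)$. □

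### 5.3 Sharpness of the Budget

Convexity is no obstacle once the whole matrix is available. The following norm is of the latent group lasso type [19]. We do not claim that it can be evaluated efficiently.

**Proposition 5.3** *Suppose that $m\ge2$ and that every $m$ columns of $\Phi$ are linearly independent. Put $k:=\lfloor m/2\rfloor$ and*

$$R_\Phi(z):=\min\Big\{\sum_{|S|=k}\|\Phi z^S\|\ :\ z=\sum_{|S|=k}z^S,\ \ z^S\in\mathbb R^S\Big\}.$$

*Then $k(\Phi,R_\Phi)=\lfloor m/2\rfloor$.*

**Proof.** Since $\Phi$ is injective on each $\mathbb R^S$, the minimum is attained and defines a norm. In particular $x=0$ is recovered.

Let $x\ne0$ be $k$-sparse, so that $R_\Phi(x)\le\|\Phi x\|$. Suppose $\Phi z=\Phi x$ and $R_\Phi(z)\le R_\Phi(x)$. An optimal decomposition of $z$ then gives equality in the Euclidean triangle inequality. Hence $\Phi z^S=\lambda_S\Phi x$ for numbers $\lambda_S\ge0$ with sum $1$. Each $z^S-\lambda_Sx$ is a null vector with at most $2k\le m$ nonzero entries, so it vanishes. Thus $z=x$.

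No larger order is possible, because any $m+1$ columns are dependent. □

For Gaussian matrices this is a rule with budget $mn$. By Example 2.3, it more than doubles the order of ℓ₁ minimization with high probability. The budget $cn^2$ in Theorem 4.4 is therefore optimal up to its constant.

## 6 Conclusion

For Gaussian matrices of proportional dimensions, the plain ℓ₁ norm has the best uniform recovery threshold among convex regularizers chosen with a budget of $o(n^2)$. The same holds among all signal-independent weights, including those obtained by exact optimization over the null space. A leading-order gain within the model (1) needs a quadratic amount of information about the matrix. Nonconvex penalties and reweighting that depends on the observation $b$, such as the iterative method of [24], are outside the scope of the theorem.

Our constants are very small, and the proof covers neither non-Gaussian matrices nor the regime $m/n\to0$. The rule in Proposition 5.3 uses exact matrix entries. We do not know whether $O(n^2)$ bits alone suffice to improve the threshold.
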